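# A Short Proof of the CITE Guarantees in LLM Self-Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CITE rule of Ota, Iwase, Ichihara, Komiyama and Imaizumi samples answers from a language model until a prespecified answer can be certified as the unique mode. We give short, self-contained proofs of its main theorems, with the rule unchanged. Type-I error control follows from one application of Ville's inequality and a bound on the probability of a unanimous sample. The stopping-time bound follows from a deterministic estimate and a variance computation, with no concentration inequality. Both conclusions become stronger: the error is at most $2\varepsilon/3$ at nominal level $\varepsilon$, and the expected stopping time at modal gap $\delta$ is $O(\delta^{-2}\log(3/\varepsilon))$, with no $\log(1/\delta)$ term. The minimax lower bound needs only one pair of distributions.

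## 1. Introduction

### 1.1. Background and Motivation

Self-consistency queries a large language model (LLM) repeatedly and returns its most frequent answer (Wang et al., 2023). Queries are costly, so one would like to stop as soon as the mode is statistically settled. The possible answers, however, form an unknown and possibly infinite set.

Ota et al. (2026) solve this problem for a fixed target answer with *Certification by Intersection-union Testing with E-processes* (CITE). They prove Type-I error control, a stopping-time bound free of the number of categories, and a minimax lower bound. The unknown category set accounts for much of the work. Under the null, they build a confidence bound for the target and a simultaneous bound for all unseen categories. Under the alternative, they control the largest competing count by empirical-process methods.

This leads to our question: *how much of this machinery do the guarantees of CITE require?*

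### 1.2. Our Study

Two observations replace most of it. First, once any competitor has appeared, a win against the empirical runner-up is also a win against every unseen category. Second, the variances of the category indicators sum to at most one, however many categories there are.

- **Type-I error without coverage statements** (Theorem 4.1). We use neither the validity of the lower confidence bound nor that of the unseen bound. There is no union bound over categories.
- **Stopping time without concentration** (Theorem 4.3). One optional-stopping computation replaces symmetrization, the Rademacher maximal inequality, McDiarmid's inequality, Bernstein's inequality, a logarithmic inversion lemma and the summation of tail probabilities.
- **Lower bound from one instance** (Theorem 4.4). The hidden-competitor instance and the case distinction in the original proof are unnecessary.
- **Weighted case** (Theorem 5.1). The arguments carry over to confidence-weighted voting.

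Appendix A credits the earlier ideas that we use.

## 2. Problem Formulation

### 2.1. Setup and Observation

Let $\mathcal A$ be a countable set with at least two elements. The observations $X_1,X_2,\dots$ are i.i.d. with law $P=(p_a)_{a\in\mathcal A}$, and their counts are
$$N_t(a):=\sum_{i\le t}\mathbf 1\{X_i=a\}.$$
A target $r\in\mathcal A$ is fixed in advance. Every $a\ne r$ is called a *competitor*.

### 2.2. Statistical Testing

The null hypothesis is that $r$ is not the unique mode:
$$H_{0,r}:=\Big\{P:\ p_r\le\sup_{a\ne r}p_a\Big\}.$$
A stopping time $\tau'$ is a *level-$\varepsilon$ certification procedure* if $\mathbb P_P(\tau'<\infty)\le\varepsilon$ for every $P\in H_{0,r}$.

Each $P\in H_{0,r}$ has a *witness*, meaning a competitor $a^\star$ with $p_{a^\star}\ge p_r$. This is because a summable nonnegative family attains its supremum. In particular, $p_r\le1/2$ under the null.

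## 3. The CITE Procedure

We recall the construction of Ota et al. (2026, Algorithm 1). Fix $\varepsilon\in(0,1)$ and put $\alpha:=\varepsilon/3$. Fix finite grids $\Lambda_{\rm pw}\subset(0,1)$ and $\Lambda_r\subset(0,\infty)$. They carry positive weights $(w_\lambda)$ and $(v_\lambda)$ respectively, each family with sum at most one.

### 3.1. Components

The *pairwise process* against a competitor $a$ is
$$E_t^{(a)}:=\sum_{\lambda\in\Lambda_{\rm pw}}w_\lambda\prod_{i\le t}\big(1+\lambda(\mathbf 1\{X_i=r\}-\mathbf 1\{X_i=a\})\big).$$
The product equals $(1+\lambda)^{N_t(r)}(1-\lambda)^{N_t(a)}$, which decreases in $N_t(a)$.

For $q\in(0,1]$, let
$$M_t(q):=\sum_{\lambda\in\Lambda_r,\ \lambda<1/q}v_\lambda\prod_{i\le t}\big(1+\lambda(\mathbf 1\{X_i=r\}-q)\big).$$
The *lower confidence bound* and the *unseen upper bound* are
$$L_t:=\sup\big(\{0\}\cup\{q\in(0,N_t(r)/t]:M_t(q)\ge1/\alpha\}\big),$$
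$$U_t:=\min\{u\in(0,1]:(1-u)^t/u\le\alpha\}.$$

### 3.2. Stopping Rule

**Definition 3.1 (CITE).** The stopping time $\tau$ is the first $t\ge1$ at which both of the following hold, with $\tau=\infty$ if there is none.

- **(a)** Either no competitor has appeared, or $E_t^{(\hat a_t)}\ge1/\alpha$ for a most frequent competitor $\hat a_t$.
- **(b)** $L_t>U_t$.

The function $(1-u)^t/u$ decreases continuously and strictly from $\infty$ to $0$ on $(0,1]$. Hence (b) holds if and only if some $q$ satisfies
$$0<q\le N_t(r)/t,\qquad M_t(q)\ge1/\alpha,\qquad(1-q)^t<\alpha q.\tag{1}$$
This is all we use about $L_t$ and $U_t$.

## 4. Theoretical Guarantees

### 4.1. Main Theorems

The statements in this section are numbered like their counterparts in Ota et al. (2026).

**Theorem 4.1 (Type-I error control).** *For any grids and weights,*
$$\sup_{P\in H_{0,r}}\mathbb P_P(\tau<\infty)\le\frac{2\varepsilon}{3}.$$

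The proof is in Appendix B. It separates unanimous samples from all others, and uses (b) only to guarantee a minimum sample size.

For the alternative, let $\delta>0$ satisfy $p_r-p_a\ge\delta$ for all $a\ne r$. For instance, $\delta$ may be the modal gap.

**Condition 4.2.** There are grid points $\lambda_{\rm pw}\in\Lambda_{\rm pw}\cap[\delta/8,\delta/4]$ and $\lambda_r\in\Lambda_r\cap[1/32,1/16]$.

**Theorem 4.3 (Stopping-time bound).** *Assume Condition 4.2 and put $w:=\min\{w_{\lambda_{\rm pw}},v_{\lambda_r}\}$. Then $\tau<\infty$ almost surely, and*
$$\mathbb E[\tau]\le\frac{226}{\delta^2}\log\frac{3}{\varepsilon w}.$$

The proof is in Appendix C.1. For CITE to run long, some count must deviate from its mean by an amount linear in $t$. The mean squared deviation at a bounded stopping time is too small to allow this.

Ota et al. assume that $w$ is bounded below by a constant. Theorem 4.3 then implies their rate
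$$O\left(\frac{\log(1/\varepsilon)+\log(1/\delta)}{\delta^2}+\frac{\log(1/\varepsilon)+\log(1/p_r)}{p_r}\right).$$
This $O(\cdot)$ must be read with $\varepsilon\delta$ bounded away from $1$, because the expression tends to zero as $\varepsilon\delta\to1$, whereas $\tau\ge1$.

For the lower bound, let $\mathcal P(p,\delta):=\{P:p_r=p,\ \sup_{a\ne r}p_a\le p-\delta\}$.

**Theorem 4.4 (Minimax lower bound).** *Let $0<\delta<p\le1/2$, and suppose there are at least $\lceil(1-p)/(p-\delta)\rceil$ competitors. Every level-$\varepsilon$ certification procedure $\tau'$ satisfies*
$$\sup_{P\in\mathcal P(p,\delta)}\mathbb E_P[\tau']\ \ge\ \frac{p}{\delta^2}\log\frac1\varepsilon\ \ge\ \frac12\Big(\frac p{\delta^2}+\frac1p\Big)\log\frac1\varepsilon.$$

The proof is in Appendix C.2. When $p$ and $w$ are bounded below and $\varepsilon\le1/2$, Theorems 4.3 and 4.4 agree up to a constant factor. The original bounds agreed up to logarithmic factors.

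## 5. Extension to Confidence-Weighted Voting

Suppose now that the pairs $(X_i,W_i)$ are i.i.d., with $W_i\in[0,1]$. Put $Y_i(a):=W_i\mathbf 1\{X_i=a\}$ and $\mu_a:=\mathbb E[Y_1(a)]$.

The weighted rule W-CITE of Ota et al. substitutes $Y_i(a)$ for $\mathbf 1\{X_i=a\}$ in the definitions of $N_t$, $E_t^{(a)}$ and $M_t$. In place of (a), it requires $E_t^{(a)}\ge1/\alpha$ for every competitor that has appeared. Let $\tau^{(w)}$ be its stopping time.

**Theorem 5.1 (Weighted case).** *If $\mu_r\le\sup_{a\ne r}\mu_a$, then $\mathbb P(\tau^{(w)}<\infty)\le\varepsilon$. If $\mu_r-\mu_a\ge\delta>0$ for all $a\ne r$ and Condition 4.2 holds, then $\tau^{(w)}$ satisfies the bound of Theorem 4.3.*

This contains their Theorems 5.2 and 5.4. The proof is in Appendix D.

## 6. Conclusion

The unknown category set costs little in the analysis of CITE. Under the null, unseen categories need separate attention only on a unanimous sample. Under the alternative, all categories are handled together by adding their variances.

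**Limitations and future work.** We have not optimized the constant $226$. For small $p_r$, the upper and lower bounds still differ by a factor of order $1/p_r$. Ota et al. leave this regime open, and we do not settle it.

## Appendix A. Related Works

**Certified self-consistency.** The procedure and the original theorems are due to Ota et al. (2026), and we know of no other proof of them. From their analysis we keep the use of Ville's inequality at a fixed witness, the estimate $\log(1+x)\ge x-x^2$, and the midpoint null distribution, which they use for a supplementary lower bound. Cordero-Encinar and Duncan (2025) and Singh and Ray Chowdhury (2026) give anytime-valid certificates for stronger forms of dominance.

**Sequential mode estimation.** Shah et al. (2020) and Jain et al. (2022) study finite category sets. The observation that beating the runner-up means beating every competitor already appears in Jain et al. Testing a union of nulls through one true member is the intersection-union principle (Berger, 1982).

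Bounds free of the number of categories are known for other stopping rules. Haddenhorst et al. (2021) obtain one from the Dvoretzky–Kiefer–Wolfowitz inequality; see also Mouzouni (2026). Our proof does not need that inequality.

**Randomly stopped sums.** Bounding an expected exit time by Wald's second-moment identity is a classical device (Blackwell and Freedman, 1964; Chow et al., 1965; Gundy and Siegmund, 1967). Bounding the largest error of an empirical distribution by its Euclidean error is also standard. Appendix C.1 combines the two. Appendix C.2 is the change-of-measure argument of Wald (1945).

## Appendix B. Proof of Theorem 4.1

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with initial value at most $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

*Proof.* Fix $P\in H_{0,r}$ and a witness $a^\star$. We split the event $\{\tau<\infty\}$ into two cases.

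**Case 1: some competitor has appeared by time $\tau$.** Whether or not $a^\star$ itself has appeared, $N_\tau(a^\star)\le N_\tau(\hat a_\tau)$. So (a) gives
$$E_\tau^{(a^\star)}\ge E_\tau^{(\hat a_\tau)}\ge1/\alpha.$$
Each product in $E_t^{(a^\star)}$ has independent positive factors with mean $1+\lambda(p_r-p_{a^\star})\le1$. Thus $E_t^{(a^\star)}$ is a nonnegative supermartingale with initial value at most $1$, and this case has probability at most $\alpha$.

**Case 2: $X_1=\dots=X_\tau=r$.** Take $q$ as in (1) at time $\tau$. Since $\lambda<1/q$, each factor $1+\lambda(1-q)$ in $M_\tau(q)$ is at most $1/q$, so $M_\tau(q)\le q^{-\tau}$. Therefore (1) gives both
$$q^\tau\le\alpha\qquad\text{and}\qquad(1-q)^\tau\le\alpha.$$
One of $q$ and $1-q$ is at least $1/2$, so $2^{-\tau}\le\alpha$. Hence the first $n:=\lceil\log_2(1/\alpha)\rceil$ observations all equal $r$. This has probability $p_r^n\le2^{-n}\le\alpha$.

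Adding the two cases gives $\mathbb P_P(\tau<\infty)\le2\alpha$. ∎

## Appendix C. Power Analysis for CITE

### C.1. Proof of Theorem 4.3

*Proof.* Note that $\delta\le p_r\le1$. Put
$$B:=\log\frac1{\alpha w}>1,\qquad t_0:=\frac{100B}{\delta^2},\qquad D_t:=\sup_{a\in\mathcal A}|N_t(a)-tp_a|.$$

**Step 1: if $t\ge t_0$ and $D_t\le\delta t/4$, then (a) and (b) hold at time $t$.**

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$, since the difference vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. So for $|z_i|\le1$ and $0<\lambda\le1/2$,
$$\log\prod_{i\le t}(1+\lambda z_i)\ge\lambda\Big(\sum_{i\le t}z_i-\lambda\sum_{i\le t}z_i^2\Big).\tag{2}$$

For (a), fix $a\ne r$ and take $z_i=\mathbf 1\{X_i=r\}-\mathbf 1\{X_i=a\}$. Then $\sum z_i\ge\delta t-2D_t\ge\delta t/2$ and $\sum z_i^2\le t$. At $\lambda=\lambda_{\rm pw}$, the right side of (2) is at least
$$\frac\delta8\Big(\frac{\delta t}2-\frac{\delta t}4\Big)=\frac{\delta^2t}{32}\ge B.$$
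Thus $E_t^{(a)}\ge we^B=1/\alpha$ for every competitor $a$.

For (b), we check (1) with $q:=\delta/4$. Write $N:=N_t(r)$. We have
$$N\ge\delta t-D_t\ge3qt\qquad\text{and}\qquad qt\ge25B/\delta.$$
In particular, $q\le N/t$ and $N\ge75B$. Take $z_i=\mathbf 1\{X_i=r\}-q$. Then $\sum z_i=N-qt\ge2N/3$ and $\sum z_i^2\le N-2qN+q^2t\le N$. At $\lambda=\lambda_r<1/q$, the right side of (2) is at least
$$\frac1{32}\Big(\frac{2N}3-\frac N{16}\Big)\ge\frac N{64}\ge B.$$
Thus $M_t(q)\ge we^B=1/\alpha$. Finally, $qt\ge25B/\delta>B+1/q$, so
$$(1-q)^t\le e^{-qt}<e^{-B}e^{-1/q}\le\alpha q.$$

**Step 2: add the variances.**

Fix an integer $n\ge1$ and let $T:=\min\{\tau,n\}$. For each $a$, the process $(N_t(a)-tp_a)^2-tp_a(1-p_a)$ is a martingale starting at $0$. It therefore has mean zero at the bounded stopping time $T$. Summing over $a$ gives
$$\mathbb E[D_T^2]\le\sum_{a}\mathbb E\big[(N_T(a)-Tp_a)^2\big]=\mathbb E[T]\sum_ap_a(1-p_a)\le\mathbb E[T].\tag{3}$$

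CITE has not stopped at time $T-1$. By Step 1, either $T-1<t_0$ or $T-1<4D_{T-1}/\delta$. Using $D_{T-1}\le D_T+1$, and then $4D_T/\delta\le D_T^2/2+8/\delta^2$, we get
$$T\le t_0+1+\frac{4(D_T+1)}\delta\le t_0+\frac{13}{\delta^2}+\frac{D_T^2}2.$$
Take expectations and apply (3). Since $\mathbb E[T]$ is finite, we may rearrange to obtain
$$\mathbb E[T]\le2t_0+\frac{26}{\delta^2}\le\frac{226B}{\delta^2}.$$
Monotone convergence as $n\to\infty$ gives the same bound for $\mathbb E[\tau]$. In particular, $\tau<\infty$ almost surely. ∎

### C.2. Proof of Theorem 4.4

We use Wald's identity: if $f$ is bounded and $\tau'$ is a stopping time with finite mean, then $\mathbb E\sum_{i\le\tau'}f(X_i)=\mathbb E[\tau']\,\mathbb E f(X_1)$.

*Proof.* Let $m:=\lceil(1-p)/(p-\delta)\rceil$, which is at least $2$. Give mass $p$ to $r$, mass $p-\delta$ to each of $m-1$ competitors, and the remaining mass to one more competitor. This defines $P\in\mathcal P(p,\delta)$.

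Obtain $Q$ from $P$ by moving mass $\delta/2$ from $r$ to a competitor of mass $p-\delta$. Then $Q\in H_{0,r}$, and the two laws have the same finite support. Summing over that support and using $\log x\le x-1$,
$$K:=\sum_aP(a)\log\frac{P(a)}{Q(a)}\le\sum_a\frac{(P(a)-Q(a))^2}{Q(a)}=\frac{\delta^2}{2p-\delta}\le\frac{\delta^2}p.$$
We may assume $\mathbb E_P[\tau']<\infty$. Change measure on each event $\{\tau'=t\}$, then apply Jensen's inequality and Wald's identity:
$$\varepsilon\ge\mathbb P_Q(\tau'<\infty)=\mathbb E_P\prod_{i\le\tau'}\frac{Q(X_i)}{P(X_i)}\ge\exp\big(-K\,\mathbb E_P[\tau']\big).$$
This proves the first inequality of the theorem. The second holds because $\delta<p$ implies $1/p<p/\delta^2$. ∎

## Appendix D. Proof of Theorem 5.1

*Proof.* The equivalence of (b) and (1) is unchanged.

**Type-I error.** If $\mu_r=0$, then $N_t(r)=0$ almost surely and (1) never holds. Otherwise, choose $a^\star\ne r$ with $\mu_{a^\star}\ge\mu_r>0$. Suppose the rule stops at time $t$, and take $q$ as in (1). One of three cases occurs.

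1. *Some competitor $b$ has appeared.* Either $a^\star$ has appeared and is checked directly, or it has not and $E_t^{(a^\star)}\ge E_t^{(b)}$. Either way, the nonnegative supermartingale $E^{(a^\star)}$ reaches $1/\alpha$.
2. *The sample is unanimous and $q\ge\mu_r$.* Lowering $q$ increases each factor of $M_t(q)$ and can only add terms. So the nonnegative martingale $M_\cdot(\mu_r)$ reaches $1/\alpha$.
3. *The sample is unanimous and $q<\mu_r$.* Then $p_r\le1-\mu_{a^\star}<1-q$, so $p_r^t\le\alpha$. Hence the first $n$ observations equal $r$, where $n$ is the least positive integer with $p_r^n\le\alpha$.

Each case has probability at most $\alpha$, the first two by Ville's inequality. The total is at most $\varepsilon$.

**Stopping time.** Repeat Appendix C.1 with $Y_i(a)$ and $\mu_a$ in place of $\mathbf 1\{X_i=a\}$ and $p_a$. Step 1 and the bound $D_{T-1}\le D_T+1$ hold as written, because $0\le Y_i(a)\le1$. In (3), the variance $p_a(1-p_a)$ becomes $\operatorname{Var}Y_1(a)\le\mu_a$, and $\sum_a\mu_a\le1$. ∎
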